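# Bit Error Rates of Sufficiently Reliable Codes Are Convex

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask when the bit error rate (BER) of maximum-likelihood decoding in the AWGN channel is convex in the SNR $\gamma$, for an arbitrary $n$-dimensional constellation of $2^k$ points and an arbitrary bit mapping. Loyka, Gagnon and Kostina proved convexity for $d_{\min}^2\gamma\ge n+\sqrt{2n}$ and conjectured it for all capacity-achieving codes. We give an explicit condition that combines distance and error probability. For large $n$ and $\ln k=o(n)$, it lowers the distance threshold to $0.436n$, and no constant below $1/4$ is possible. For long codes of bounded rate, it gives convexity once the maximal error probability is at most $\exp(-(1+\varepsilon)\sqrt{n\ln n})$. Without a requirement of this kind the conjecture is false. Capacity-achieving codes with maximal error at most $e^{-L_n}$ and non-convex BER exist for every $L_n=o(\sqrt n)$ with equiprobable messages, and for every $L_n=o(\sqrt{n\ln n})$ if unequal priors are allowed. The sufficient conditions extend to convexity in the noise power.

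## I. INTRODUCTION

Power allocation, time sharing and jamming problems become tractable when the error rate involved is convex. For a coded system there is rarely a formula to differentiate, so convexity has to be deduced from a few parameters of the code.

Loyka, Kostina and Gagnon developed such criteria for arbitrary constellations, first for the symbol error rate (SER) [3] and then for the BER [1][2]. Their BER criterion asks, in essence, that every decision region contain the sphere on which the noise concentrates. They conjectured that every capacity-achieving code has convex error rates from its design SNR upward [1]. Their later paper [4] tightens the SER threshold, treats non-Gaussian noise and repeats the conjecture. We know of no better general criterion for the BER in Gaussian noise than that of [1][2].

The difficulty with the BER is that it depends on which wrong codeword is chosen. The typical wrong codeword can change abruptly with the SNR, and the cost of an error can then change from one bit to $k$ bits.

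We first show that, conditioned on an error, the noise energy is shifted upward by an explicit amount. A shift of order $\sqrt{n\ln k}$ outweighs any bit mapping. This gives a convexity criterion valid at every block length. For large $n$ and $\ln k=o(n)$, it improves the threshold of [1] by 3.6 dB for every constellation. It also proves the BER conjecture for all codes whose maximal error probability decays fast enough.

We then show that fast decay is needed, by constructing capacity-achieving codes with a non-convex BER. For arbitrary priors, which is the setting of the BER theorem in [1], the required decay is $\exp(-\Theta(\sqrt{n\ln n}))$. For equiprobable messages, our bounds on the exponent differ by a factor $\sqrt{\ln n}$.

## II. SYSTEM MODEL

The channel is

$$\mathbf r=\mathbf s+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I_n),\qquad \gamma=1/\sigma_0^2 .$$

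The signal is one of $M=2^k\ge2$ distinct points $\mathbf s_i\in\mathbb R^n$, sent with priors $\pi_i$. A bit mapping is a bijection between these points and $\{0,1\}^k$. The maximum-likelihood (ML) detector picks the nearest point, whatever the priors.

Let $\Omega_i$ be the decision region of $\mathbf s_i$, translated so that $\mathbf s_i$ is the origin. It is convex. Let $d_{\min,i}$ be the distance from the origin to its boundary, so that $d_{\min}=\min_i d_{\min,i}$ is half the smallest distance between points. Write $P_{ei}=\Pr\{\boldsymbol\xi\notin\Omega_i\}$ and $P_{\max}=\max_iP_{ei}$. With $Q$ the standard Gaussian tail function, put

$$\delta_i=d_{\min,i}\sqrt\gamma,\qquad g_i=Q^{-1}(P_{ei}),\qquad U=\gamma|\boldsymbol\xi|^2 .$$

Since $\Omega_i$ lies in a half-space whose boundary is at distance $d_{\min,i}$, we have $g_i\le\delta_i$.

Let $h$ be the number of wrong bits. It is $0$ for a correct decision and lies in $[1,k]$ otherwise. With $\mathbb E_i$ denoting expectation when $\mathbf s_i$ is sent,

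$$\mathrm{BER}=\frac1k\sum_i\pi_i\,\mathbb E_i h. \tag{1}$$

When we speak of codes and their rates, we impose $|\mathbf s_i|^2\le n$, so that the capacity is $C(\gamma)=\frac12\log_2(1+\gamma)$. The choice of normalization does not affect convexity. A sequence of codes is *capacity-achieving at $\gamma_0$* if $k/n\to C(\gamma_0)$ and $P_{\max}(\gamma_0)\to0$.

## III. KNOWN CONVEXITY CONDITIONS

Differentiating the Gaussian density under the integral, as in [1], gives

$$4\gamma^2\frac{d^2\,\mathbb E_ih}{d\gamma^2}=\mathbb E_i\big[h\,\big((U-n)^2-2n\big)\big], \tag{2}$$

$$4\sigma_0^4\frac{d^2\,\mathbb E_ih}{d(\sigma_0^2)^2}=\mathbb E_i\big[h\,\big((U-n-2)^2-2(n+2)\big)\big]. \tag{3}$$

An error forces $U\ge\delta_i^2$, which yields the result to be improved.

**Theorem 1 ([1], Theorem 4 and Corollary 5.1):** The BER is convex in the SNR for $d_{\min}^2\gamma\ge n+\sqrt{2n}$, and convex in the noise power for $d_{\min}^2\gamma\ge n+2+\sqrt{2(n+2)}$.

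For the SER, [4] lowers the first threshold to $n-2$ and shows that this is tight for spherical decision regions. Such regions do not arise from ML detection, so this does not prevent the improvements below.

## IV. CONVEXITY OF THE BER IN THE SNR

Theorem 1 makes the integrand in (2) nonnegative at every error. It is enough that it be large at most errors, and the following lemma provides this.

**Lemma 1:** Suppose that $g_i\ge0$ at the SNR $\gamma$.

a) For $t\ge1$, $\;g_i(t^2\gamma)\ge g_i(\gamma)+(t-1)\delta_i(\gamma)$.

b) For $y\ge0$,

$$\Pr\{U\le n+\delta_ig_i-y\mid\boldsymbol\xi\notin\Omega_i\}\le e^{-y^2/4n}. \tag{4}$$

**Proof:** See Appendix.

Part (a) is the isoperimetric threshold argument of Tillich and Zémor [5]. Part (b) says that, given an error, $U$ obeys the usual chi-square lower tail bound [9] with its center moved up by $\delta_ig_i$. Define

$$T=2\sqrt n\,\Big(1+\sqrt{\ln(1+k)}\Big).$$

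**Theorem 2:** Consider any constellation, bit mapping and priors. Suppose that at the SNR $\gamma_0$,

$$d_{\min,i}\sqrt{\gamma_0}\;Q^{-1}(P_{ei})\ \ge\ T\qquad\text{for all }i\text{ with }\pi_i>0. \tag{5}$$

Then the BER is strictly convex and decreasing on $[\gamma_0,\infty)$.

**Proof:** Both $\delta_i$ and $g_i$ increase with the SNR, so $\delta_ig_i\ge T$ for every $\gamma\ge\gamma_0$. Let $p$ be the probability that $U\le n+2\sqrt n$, given that $\mathbf s_i$ is sent and an error occurs. Taking $y=\delta_ig_i-2\sqrt n$ in (4) gives $p\le1/(1+k)$.

At an error, the integrand in (2) is always at least $-2nk$, and it exceeds $2n$ if $U>n+2\sqrt n$. Hence (2) is greater than

$$2nP_{ei}\,(1-p-kp)\ge0 .$$

Strict convexity follows from (1). A strictly convex function that tends to zero at infinity is decreasing. Q.E.D.

**Corollary 2.1:** For any bit mapping and priors, each of the following implies that the BER is convex on $[\gamma_0,\infty)$:

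a) $P_{\max}(\gamma_0)\le Q(\sqrt T)$;

b) $\gamma_0\ge\gamma_1+2T/d_{\min}^2$ for some $\gamma_1>0$ with $P_{\max}(\gamma_1)\le1/2$;

c) $d_{\min}^2\gamma_0\ge2\ln M+T$.

**Proof:** In case (a), $\delta_ig_i\ge g_i^2\ge T$. In case (b), write $\gamma_0=t^2\gamma_1$. Lemma 1(a) shows that at $\gamma_0$,

$$\delta_ig_i\ge t(t-1)d_{\min}^2\gamma_1\ge\tfrac12(t^2-1)d_{\min}^2\gamma_1\ge T .$$

Case (c) reduces to (a) through $P_{\max}\le MQ(d_{\min}\sqrt{\gamma_0})$ and

$$Q(b)\le Q(a)\,e^{-(b^2-a^2)/2},\qquad b\ge a\ge0, \tag{6}$$

which follows by shifting the variable in the integral defining $Q(b)$. Q.E.D.

By (b), convexity sets in shortly after the error probability falls to one half. Bounding that point in terms of $d_{\min}$ gives a statement of the same form as Theorem 1.

**Theorem 3:**

a) Consider any sequence of constellations with $n\to\infty$ and $\ln k=o(n)$. For all large $n$, and for any bit mapping and priors, the BER is convex in the SNR on the range

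$$d_{\min}^2\gamma\ge0.436\,n. \tag{7}$$

Moreover, $P_{\max}\to0$ on this range, with no restriction on $k$.

b) The convexity statement is false with any constant below $1/4$ in place of $0.436$, even for equiprobable messages.

**Proof:** See Appendix.

The assumption on $k$ excludes only constellations of doubly exponential size. Theorem 3 is asymptotic, and in low dimensions Theorem 1 can still be the better criterion.

The constant in (7) comes from the Kabatiansky–Levenshtein bound [7]. Any better constant in that bound can be substituted in the proof; see [12] for a discussion of recent improvements. Related passages from minimum distance to reliable decoding, mainly for discrete channels, are studied in [11].

## V. HOW RELIABLE MUST THE CODE BE?

A sequence of codes that satisfies the condition of Theorem 1 at $\gamma_0$ is already reliable at $0.436\gamma_0$, by Theorem 3(a). Its asymptotic rate is therefore at most $C(0.436\gamma_0)$. Thus Theorem 1 covers no capacity-achieving sequence at its design SNR. Theorem 2 does, because $-\ln Q(\sqrt T)\sim T/2$ and Corollary 2.1(a) gives the following.

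**Corollary 2.2:** Fix $\varepsilon>0$ and consider codes with $k=O(n)$ and

$$P_{\max}(\gamma_0)\le\exp\big(-(1+\varepsilon)\sqrt{n\ln n}\big). \tag{8}$$

For all large $n$, the BER is convex on $[\gamma_0,\infty)$ for every bit mapping and all priors.

Every sequence of bounded rate whose maximal error probability decays exponentially satisfies (8). Expurgated random codes have this decay at every rate below capacity [8]. Letting the rate approach capacity slowly gives capacity-achieving sequences that satisfy (8). For all such codes, the conjecture of [1] holds for the BER. It does not hold in general.

**Theorem 4:** Fix $\gamma_0>0$ and a positive sequence $L_n$. In each case below there are codes, capacity-achieving at $\gamma_0$, and bit mappings such that, for all large $n$, $P_{\max}(\gamma_0)\le e^{-L_n}$ and the BER is not convex on $[\gamma_0,\infty)$.

a) $L_n=o(\sqrt n)$, and all messages are equiprobable.

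b) $L_n=o(\sqrt{n\ln n})$, and the prior is uniform on a suitable subcode of asymptotic rate $C(\gamma_0)$, with ML detection over the whole code. In this case $\mathrm{BER}(\gamma_n)>\mathrm{BER}(\gamma_0)$ for some $\gamma_n>\gamma_0$.

**Proof:** See Appendix.

The construction adjoins a short code with two energy levels to a good long code. In the short code, the best wrong word moves from one level to the other over a narrow SNR interval. The bit mapping makes one kind of error far more costly than the other.

Part (b) shows that the order $\sqrt{n\ln n}$ in (8) is optimal. Since $\delta_ig_i\ge g_i^2$, so is the order of $T$ in (5) when $k$ is proportional to $n$. Whether the logarithm is needed for equiprobable messages remains open.

## VI. CONVEXITY OF THE BER IN NOISE POWER

For a jammer, the relevant variable is the noise power. The criterion changes only by an additive constant.

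**Theorem 5:** If (5) holds with $T+4$ in place of $T$, then the BER is strictly convex in $\sigma_0^2$ on $(0,1/\gamma_0]$.

**Proof:** We have $2+2\sqrt{n+2}\le2\sqrt n+4$. So (4) shows that, given an error, $U\le n+2+2\sqrt{n+2}$ with probability at most $1/(1+k)$. At an error, the integrand in (3) is at least $-2(n+2)k$, and it exceeds $2(n+2)$ outside that event. The proof ends as for Theorem 2. Q.E.D.

The same deductions as before give Corollary 2.1 for the noise power with $T+4$ in place of $T$. They give Theorem 3(a) and Corollary 2.2 for the noise power with no change in the constants.

## VIII. APPENDIX

**Proof of Lemma 1:** Drop the index $i$. The Gaussian isoperimetric inequality of Sudakov–Tsirelson and Borell [6] states that if a set has standard Gaussian measure $1-Q(g)$, then its $a$-neighborhood has measure at least $1-Q(g+a)$.

The set $D=\sqrt\gamma\,\Omega$ is convex and contains the ball of radius $\delta$ about the origin. Therefore $tD=D+(t-1)D$ contains the $(t-1)\delta$-neighborhood of $D$. This proves (a).

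Put $t^2=1+s$. By (a), (6) and $0\le g\le\delta$,

$$\frac{P_e(t^2\gamma)}{P_e(\gamma)}\le\exp\Big(-(t-1)\delta g-\tfrac12(t-1)^2\delta^2\Big)\le e^{-s\delta g/2}.$$

Multiplying the noise density at SNR $\gamma$ by $e^{-sU/2}$ gives $(1+s)^{-n/2}$ times the density at SNR $t^2\gamma$. Hence

$$\mathbb E\big[e^{-sU/2}\mid\boldsymbol\xi\notin\Omega\big]=(1+s)^{-n/2}\,\frac{P_e(t^2\gamma)}{P_e(\gamma)}\le(1+s)^{-n/2}e^{-s\delta g/2}.$$

By Markov's inequality and $s-\ln(1+s)\le s^2/2$, the probability in (4) is at most $\exp(-sy/2+ns^2/4)$. Take $s=y/n$. Q.E.D.

**Proof of Theorem 3:** (a) We use the following bound [7]. For fixed $0<\alpha\le\pi/3$, a set of unit vectors in $\mathbb R^n$ with pairwise angles at least $\alpha$ has at most

$$\big(c_*/\sin^2(\alpha/2)\big)^{n/2}e^{o(n)} \tag{9}$$

elements, where $c_*=2^{-1.198}$. Put $c=0.4359$, so that $c_*<c$. It suffices to show that $P_{\max}\to0$ when $d_{\min}^2\gamma=cn$. Corollary 2.1(b) then gives (7), since $T=o(n)$.

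Scale the noise to unit variance, so that all distances between points are at least $2\sqrt{cn}$. Fix $\beta>1$ with $\beta^3c_*<c$ and put $R^2=\beta n$. We use a sphere bound of the type in [10]. The noise leaves the ball of radius $R$ with probability $o(1)$. Conditioned on staying inside, its norm is stochastically smaller than that of a uniform point of the ball. The error probability at a given norm is nondecreasing in that norm, because $\Omega_i$ is convex and contains the origin.

The part of the ball that is closer to a competitor at distance $\rho<2R$ lies in a ball of radius $\sqrt{R^2-\rho^2/4}$. Thus

$$P_{ei}\le o(1)+\sum_{j\ne i}\Big(1-\frac{|\mathbf s_j-\mathbf s_i|^2}{4R^2}\Big)_+^{n/2}.$$

Let $\rho_l=2\beta^l\sqrt{cn}$. Lift the points within distance $\rho_l$ of $\mathbf s_i$ to a hemisphere of radius $\rho_l$ in $\mathbb R^{n+1}$. Distances do not decrease, so (9) applies with $\sin(\alpha/2)=\beta^{-l}/2$. The number of these points is at most $(c_*\rho_l^2/cn)^{n/2}e^{o(n)}$.

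Since $\rho^2(1-\rho^2/4R^2)\le R^2$, the competitors at distances in $[\rho_{l-1},\rho_l]$ contribute at most $(\beta^3c_*/c)^{n/2}e^{o(n)}$, which tends to zero. Only a bounded number of $l\ge1$ have $\rho_{l-1}<2R$. All bounds are uniform in $i$, so $P_{\max}\to0$.

(b) Let $R=4^n$. In the ball of radius $R$, take a maximal set of points with pairwise distances at least 2, including a pair at distance exactly 2. Then $d_{\min}=1$. Balls of radius 2 about the points cover the large ball, so there are at least $(R/2)^n$ points. By a volume count, at most $(R+1)^n-(R-4)^n$ of them have norm above $R-3$, which is a vanishing fraction. By maximality, the decision region of each remaining point lies within distance 2 of that point.

Add points to reach the next power of two, placing them so far from all others that their error probabilities tend to zero for $\gamma\ge1$. Then $k=O(n^2)$. Let $a_n\ge1/2$ be the fraction of original points. At $\gamma=yn$, the average SER is $a_n+o(1)$ for fixed $0<y<1/4$, and $o(1)$ for fixed $y>1$. For large $n$ it therefore violates the chord inequality at any fixed $0<y_1<y_2<1/4$ and $y_3=2$.

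The BER averaged over all bit mappings is $M/(2M-2)$ times the SER. So some mapping violates the same inequality. Q.E.D.

**Proof of Theorem 4:**

*Step 1: the short code.* Fix $\theta_2=3/4$ and $\theta_1\in(3/4,1)$. Implied constants may depend on $\theta_1$. Let $m,\tau\to\infty$ with

$$m^{1/3}\le\tau=o(\sqrt{m\ln m}).$$

Let $\varphi(w)\propto(1-w^2/m)_+^{(m-3)/2}$ be the density of one coordinate of a uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$. For $a=1,2$, set

$$E_a=\frac{\tau}{\theta_a-\frac12},\qquad\kappa_a=\frac{1-\theta_a}{\theta_a-\frac12},\qquad M_a^*=\frac{\theta_a\sqrt{E_a}}{\varphi(\theta_a\sqrt{E_a})}.$$

Then $\ln M_a^*\sim\theta_a^2E_a/2$. We will choose $\tau$ so that $M_1^*+M_2^*=2^{k_1}$ for an integer $k_1=O(\tau)$. Put $M_1=\lfloor M_1^*\rfloor$ and $M_2=\lceil M_2^*\rceil$. Class $a$ of the short code consists of $M_a$ uniform points on the sphere of radius $\sqrt{E_a}$ in $\mathbb R^m$, and all points are independent.

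We study the channel $\mathbf y=t\mathbf s+\mathcal N(\mathbf 0,\mathbf I_m)$ with $t=1+x/\tau$ and $|x|\le\ln m$. The detector maximizes the score

$$S(\mathbf s)=t\,\mathbf y^T\mathbf s-t^2|\mathbf s|^2/2-\tau .$$

*Step 2: reliability.* We have $E_2>E_1>2\tau$. Fix $\eta>0$ with $(1+2\eta)\tau<E_1/2$. Call the short code *good* if all inner products between distinct words are at most $\eta\tau$. By concentration on the sphere, it fails to be good with probability at most $4^{k_1}e^{-\Omega(m)}=e^{-\Omega(m)}$.

In a good code, the score of a transmitted word of class $a$ is Gaussian with mean $t^2E_a/2-\tau$ and variance $t^2E_a$. It falls below $2\eta\tau$ with probability $e^{-\Omega(\tau)}$. The score of any other word, of class $b$, has mean at most $\eta\tau-\theta_bE_b+o(\tau)$ and variance $t^2E_b$. It exceeds $2\eta\tau$ with probability at most

$$\exp\Big(-(1+o(1))\frac{(\theta_bE_b+\eta\tau)^2}{2E_b}\Big)\le\frac{e^{-\Omega(\tau)}}{M_b}.$$

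So a good code has maximal error probability at most $e^{-c_0\tau}$, where $c_0>0$ depends only on $\theta_1$.

*Step 3: errors between classes.* Let $p_{ab}$ be the ensemble-average probability that a given transmitted word of class $a$ is decoded as another word, of class $b$. Put $I_{ab}=M_ae^{-\tau}p_{ab}$. Write $|\mathbf y|=r\sqrt m$ with $r=1+z/\tau$.

The norm $|\mathbf y|$ is a 1-Lipschitz function of the noise, with mean $\sqrt m+O(1+\tau/\sqrt m)$. Hence $|z|>\tau^{2/3}$ has probability $\exp(-\Omega(m\tau^{-2/3}))=e^{-\omega(\tau)}$.

On the complementary event, we change measure so that $\mathbf y\sim\mathcal N(\mathbf 0,\mathbf I_m)$, independently of the code. The likelihood ratio for the transmitted word $\mathbf s$ is $e^{\tau+S(\mathbf s)}$. Under the new measure, $z\sqrt m/\tau=|\mathbf y|-\sqrt m$ has uniformly sub-Gaussian tails. So for every fixed $K$,

$$\mathbb E\,e^{K|z|}\le e^{O(1+\tau^2/m)}. \tag{10}$$

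Given $\mathbf y$, the scores are now independent. Those of class $a$ have density $\lambda_a/M_a$, where

$$\lambda_a(u)=\frac{M_a\,\varphi(w)}{tr\sqrt{E_a}},\qquad w=\frac{\tau+u+t^2E_a/2}{tr\sqrt{E_a}} .$$

Define

$$\Lambda_a(u)=\int_u^\infty\lambda_a(v)\,dv,\qquad G_a(u)=\int_{-\infty}^ue^v\lambda_a(v)\,dv .$$

Let $\psi_{ab}$ be the conditional density of the best competing score, restricted to the event that it belongs to class $b$. With brackets denoting indicators,

$$\psi_{ab}=\lambda_b\Big(1-\frac{[a=b]}{M_b}\Big)\prod_{j=1}^2\Big(1-\frac{\Lambda_j}{M_j}\Big)^{M_j-[j=a]-[j=b]} .$$

Thus $\psi_{ab}\le\lambda_b$ and $\int\psi_{ab}\le1$. Also $\psi_{ab}\sim\lambda_be^{-\Lambda_1-\Lambda_2}$ wherever $\Lambda_1+\Lambda_2$ stays bounded. An error occurs when the transmitted score is below the best competing one, so

$$I_{ab}=\mathbb E\Big[\mathbf 1_{|z|\le\tau^{2/3}}\int G_a(u)\,\psi_{ab}(u)\,du\Big]+e^{-\omega(\tau)}. \tag{11}$$

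To estimate $\lambda_a$, use the identity

$$\sqrt{E_a}\,\big(w-\theta_a\sqrt{E_a}\big)=\frac1{tr}\Big(u+\frac{E_a}{\tau}\Big(\frac{t+1}2-\theta_a\Big)x-\frac{E_a}{\tau}\,\theta_atz\Big).$$

For $|u|,|z|\le\tau^{2/3}$ we have $w=(\theta_a+o(1))\sqrt{E_a}$, and so

$$(\ln\varphi)'(w)=-\frac{(m-3)w}{m-w^2}=-(\theta_a+o(1))\sqrt{E_a}.$$

The mean value theorem gives, uniformly in this range,

$$\ln\lambda_a(u)=\ln\theta_a-\theta_a(u+\kappa_ax)+o(1)\,(1+|u|+|x|)+O(|z|). \tag{12}$$

The function $\lambda_a$ is log-concave, and $(\ln\lambda_a)'(0)=-\theta_a+o(1)$. The tangent at $0$ therefore shows that (12) holds as an upper bound for all real $u$.

*Step 4: the full code.* The constant $\theta_1$ is chosen in Steps 5 and 6, independently of $n$. Put $\tau_0=\max(2L_n/c_0,\,n^{1/3})$ and

$$m=\lceil\tau_0\sqrt n\,\rceil\ \text{ in case (a)},\qquad m=\lceil\tau_0\sqrt{n/\ln n}\,\rceil\ \text{ in case (b)}.$$

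By continuity, some $\tau\in[\tau_0,2\tau_0]$ makes $M_1^*+M_2^*$ a power of two. Then $m=o(n)$ and the assumptions of Step 1 hold. In case (a) we also have $\tau^2/m\to0$.

At every fixed rate below $C(\gamma_0)$, there are codes with exponentially small maximal ML error probability ([8], with expurgation). Letting the rate increase slowly, we obtain a long code of length $n-m$ with $2^{k_2}$ words, where $k_2/n\to C(\gamma_0)$. We can require its maximal error probability to be at most $e^{-n^{3/4}}$ at $\gamma_0$, and hence at every higher SNR.

We will test convexity at two or three values of $t$, the smallest being $t_1$. Scale the short code by $t_1/\sqrt{\gamma_0}$, so that $t^2=t_1^2\gamma/\gamma_0$, and take its Cartesian product with the long code. The short words have energy $O(\tau)\le m$, so the power constraint holds. ML detection treats the two factors separately. If the short code is good, the product is capacity-achieving and

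$$P_{\max}(\gamma_0)\le e^{-c_0\tau}+e^{-n^{3/4}}\le e^{-L_n}.$$

Label both factors arbitrarily, and let $f$ be a $\{0,1\}$-valued function on the short code. Label a pair by concatenating the two labels, complementing all $k_2$ bits of the long label when $f(\mathbf s)=1$. This is a bijection. If $\hat{\mathbf s}$ is the decoded short word, then

$$k\cdot\mathrm{BER}=k_2\Pr\{f(\hat{\mathbf s})\ne f(\mathbf s)\}+O(k_1)\Pr\{\hat{\mathbf s}\ne\mathbf s\}+O\big(ne^{-n^{3/4}}\big). \tag{13}$$

In each case we will exhibit a linear combination of BER values, with fixed coefficients, whose positivity contradicts convexity and whose ensemble mean is at least $e^{-O(\tau)}$. Short codes that are not good contribute only $e^{-\Omega(m)}$ to this mean. The combination is therefore positive for some good code, which proves the theorem.

*Step 5: case (a).* Let $f$ be the indicator of class 1, and let $x$ tend to a finite limit, again denoted $x$. Since $\tau^2/m\to0$, we have $z\to0$ in probability. By (10), $e^{K|z|}$ is uniformly integrable for each $K$. Put $\bar\Lambda_a(u)=e^{-\theta_a(u+\kappa_ax)}$. By (12), in probability,

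$$\lambda_a\to\theta_a\bar\Lambda_a,\qquad\Lambda_a\to\bar\Lambda_a,\qquad G_a\to\frac{\theta_a}{1-\theta_a}\,e^u\bar\Lambda_a .$$

This is the extreme-value limit familiar from the random energy model [13].

In (11), the range $u<-A$ contributes at most $G_a(-A)$, and the range $u>A$ at most $\int_A^\infty G_a\lambda_b$. Both are at most $e^{O(1+|z|)-\Omega(A)}$, because $\theta_a<1<\theta_a+\theta_b$. For fixed $A$, the integrand on $[-A,A]$ is at most $e^{O(1+|z|)}$. We may therefore pass to the limit:

$$I_{ab}\to\frac{\theta_a\theta_b}{1-\theta_a}\int e^u\bar\Lambda_a\bar\Lambda_b\,e^{-\bar\Lambda_1-\bar\Lambda_2}\,du<\infty .$$

Since $k_1/k_2\to0$, the ensemble mean of (13) for equiprobable messages is

$$k_2\,2^{-k_1}e^\tau\big(K_1J(x)+o(1)\big),\qquad J(x)=\int e^u\bar\Lambda_1\bar\Lambda_2\,e^{-\bar\Lambda_1-\bar\Lambda_2}\,du,$$

where $K_1>0$ depends only on $\theta_1$.

Now let $\theta_1\uparrow1$ in $J$. Then $\kappa_1\to0$ and $e^u\bar\Lambda_1\to1$, while $\kappa_2=1$. For fixed $x$, the integrand is dominated by a constant times $\max(1,e^{u/4})\bar\Lambda_2e^{-\bar\Lambda_2}$, which is integrable. Substituting $v=u+x$,

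$$J(x)\to J_*(x)=\int e^{-3v/4}\exp\big(-e^{-3v/4}-e^{x-v}\big)\,dv .$$

The function $J_*$ is continuous, strictly decreasing and bounded on all of $\mathbb R$, so it is not convex. Hence there are equally spaced $x_1<x_2<x_3$ with $2J_*(x_2)>J_*(x_1)+J_*(x_3)$. Fix $\theta_1<1$ so that $J$ satisfies the same strict inequality.

Take $t_j^2=1+2x_j/\tau$, so that $\tau(t_j-1)\to x_j$. The corresponding SNRs $\gamma^{(1)}=\gamma_0<\gamma^{(2)}<\gamma^{(3)}$ are equally spaced, and

$$2\,\mathrm{BER}(\gamma^{(2)})-\mathrm{BER}(\gamma^{(1)})-\mathrm{BER}(\gamma^{(3)})$$

has ensemble mean at least $e^{-O(\tau)}$. This proves (a).

*Step 6: case (b).* Take $\theta_1=0.9$, so that $\kappa_1=1/4$. Always send the first word of class 1, together with a uniformly chosen long word. Let $f=1$ on the other words of class 1, and $f=0$ elsewhere. The ensemble mean of (13) is $k_2e^\tau M_1^{-1}F(x)$, where

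$$F=I_{11}+O(\tau/n)(I_{11}+I_{12})+e^{-\omega(\tau)},\qquad\tau/n\le m^{-1/2+o(1)} .$$

We compare $x=0$ with $x=-\ell$, where $\ell=\frac14\ln m$.

Let $x=0$. The event $|z|\le\sqrt{\ln m}$ has probability tending to one. On it, take $u\in[u_0,u_0+1]$ with $u_0=K\sqrt{\ln m}$ and $K$ a large constant. Then (12) gives $\Lambda_1(u)+\Lambda_2(u)\le1$, and both $G_1(u)$ and $\psi_{11}(u)$ are at least $m^{-o(1)}$. Hence $F(0)\ge m^{-o(1)}$, since errors in the short label only add to the BER.

Let $x=-\ell$. Write $\lesssim$ for inequality up to a factor $m^{o(1)}e^{O(|z|)+o(1)|u|}$. By (12),

$$\lambda_1\lesssim e^{0.225\ell-0.9u},\qquad\lambda_2\lesssim e^{0.75(\ell-u)},\qquad G_1\lesssim e^{0.225\ell+0.1u}.$$

Integrating the lower bound in (12) over $[0.9\ell,\,0.9\ell+1]$ gives $\Lambda_2(0.9\ell)\gtrsim e^{0.075\ell}$. So the conditional probability that all competing scores are below $0.9\ell$ is at most

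$$e^{-\Lambda_2(0.9\ell)}\le10!\;\Lambda_2(0.9\ell)^{-10}\lesssim e^{-0.75\ell}.$$

It follows that

$$\int G_1\psi_{11}\lesssim G_1(0.9\ell)\,e^{-0.75\ell}+\int_{0.9\ell}^\infty G_1\lambda_1\lesssim e^{-0.27\ell},$$

$$\int G_1\psi_{12}\le G_1(0)+\int_0^\infty G_1\lambda_2\lesssim e^{\ell}.$$

By (10), averaging over $z$ costs only a factor $m^{o(1)}$. Thus $I_{11}\le m^{-0.0675+o(1)}$ and $I_{12}\le m^{1/4+o(1)}$, and $F(-\ell)\le m^{-0.06}$ for large $m$.

Take $t_1=1-\ell/\tau$ and $\gamma_n=\gamma_0/t_1^2>\gamma_0$. Then $\mathrm{BER}(\gamma_n)-\mathrm{BER}(\gamma_0)$ has ensemble mean at least $e^{-O(\tau)}$, so it is positive for some good code. The BER tends to zero as $\gamma\to\infty$, so this increase rules out convexity on $[\gamma_0,\infty)$. Q.E.D.
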